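# A SHORT PROOF OF THE OPTIMAL SPECTRAL STRUCTURE THEOREM FOR REVERSIBLE STOCHASTIC MATRICES

Claude

*Autonomous unpublished manuscript*

In this paper we give a short proof of a theorem of Frigessi, Hwang and Younes. For a positive probability measure $\pi$ on a finite set of at least two points, the theorem gives the least possible second largest eigenvalue of a $\pi$-reversible stochastic matrix, together with a column and an eigenvector common to all minimizers. It also describes the unique such matrix whose decreasingly ordered spectrum is lexicographically smallest. We observe that this matrix is triangular in a suitable nonorthogonal basis. Its eigenvalues and eigenvectors can then be read off, and all the optimality and uniqueness statements follow by looking at the first column in which a competitor differs from it.

*AMS subject classifications.* Primary 60J10, 15B51; secondary 15A42, 65C05.

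*Key words and phrases.* Reversible stochastic matrices, lexicographic order of eigenvalues, Gram–Schmidt orthogonalization, Monte Carlo methods.

**1. Introduction.** A dynamic Monte Carlo method estimates an expectation under a probability measure $\pi$ by a time average along a Markov chain. Many chains have the same equilibrium, and one would like to select the most accurate. For an irreducible reversible chain on a finite set, the largest asymptotic variance among observables of unit variance is $(1+\mu_2)/(1-\mu_2)$, where $\mu_2$ is the second largest eigenvalue of the transition matrix [see, e.g., Neal and Rosenthal (2025)]. This suggests making $\mu_2$ as small as possible, then breaking ties by the third eigenvalue, and so on.

Frigessi, Hwang and Younes (1992) solved this problem for every positive $\pi$ on a finite set. The optimal matrix $M$ was later applied to spin and boson models by Pollet, Rombouts, Van Houcke and Heyde (2004), and Neal (2024) placed it in a wider family of antithetic modifications of the Gibbs sampler.

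The original proof is the only proof of optimality and uniqueness that we know. It evaluates a Rayleigh quotient in coordinates, solves the eigenvector equations to determine the first row and column, and repeats the argument on the remaining block, which is no longer stochastic. The eigenvectors of the successive blocks are lifted to the whole space and identified with the help of conditional expectations. Finally, the order of the eigenvalues is checked from a product formula.

Our proof rests on the observation that *a matrix with constant row sums, whose columns are constant below the diagonal, is triangular in the basis* $\mathbf 1,\delta_1,\dots,\delta_{N-1}$. Here $N$ is the number of states and $\delta_k$ is the indicator of state $k$. The diagonal of the triangular form lists the eigenvalues. In the reversible case, Gram–Schmidt orthogonalization gives the eigenvectors, which explains the conditional expectations. The same basis carries the constraints that matter, namely $P\mathbf 1=\mathbf 1$ and $p_{kk}\ge0$, so one comparison settles the lower bound, its equality case, lexicographic optimality and uniqueness together. There is no recursion on submatrices, no eigenvector equation to solve and no product formula. The only calculation is a check that $M$ is stochastic, which also puts the eigenvalues in order.

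The theorem, the matrix $M$ and the idea of combining Rayleigh's principle with $p_{kk}\ge0$ are due to Frigessi, Hwang and Younes (1992). We parametrize $M$ as in Pollet, Rombouts, Van Houcke and Heyde (2004). A closely related triangular structure, in the form of a triangular plus a rank one matrix, was used by Liu (1996) to diagonalize the Metropolized independence sampler. What we add is its use for the extremal problem.

Section 2 contains the theorem, a lemma of linear algebra, the proofs and some remarks. The proofs use only Gram–Schmidt orthogonalization and the spectral theorem in finite dimension.

**2. Main results.** Let $S=\{1,\dots,N\}$, $N\ge2$, be labeled so that
$$0<\pi(1)\le\pi(2)\le\cdots\le\pi(N).$$
Functions on $S$ are column vectors, and $\langle f,g\rangle_\pi=\sum_s f(s)g(s)\pi(s)$. Let $\mathscr R$ be the set of all stochastic matrices $P$, irreducible or not, such that $\pi(j)p_{jk}=\pi(k)p_{kj}$ for all $j,k$. This condition says that $P$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$. The eigenvalues of a self-adjoint operator $B$, repeated according to multiplicity, are written $\mu_1(B)\ge\cdots\ge\mu_N(B)$. In particular, $\mu_1(P)=1$ for $P\in\mathscr R$.

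THEOREM 1 [Frigessi, Hwang and Younes (1992)]. (a) *Every $P\in\mathscr R$ satisfies*
$$\mu_2(P)\ge-a_1,\qquad\text{where } a_1=\frac{\pi(1)}{1-\pi(1)}.$$
*If equality holds, then $e_2=\delta_1-\pi(1)\mathbf 1$ is an eigenvector of $P$ for this eigenvalue, and the first column of $P$ is $(0,a_1,\dots,a_1)^T$.*

(b) *The bound is attained by a matrix $M\in\mathscr R$ whose entries $m_{jk}$ and eigenvalues $\lambda_k=\mu_k(M)$ have the following properties.*

(i) *$m_{kk}=0$ for $k<N$.*

(ii) *$1=\lambda_1>0>\lambda_2\ge\cdots\ge\lambda_N$, and for $1\le i<N$,*
$$\lambda_{i+1}=\min\{\mu_{i+1}(P):\ P\in\mathscr R,\ \mu_j(P)=\lambda_j\text{ for }j\le i\}.$$

(iii) *$m_{jk}=-\lambda_{k+1}$ for $j>k$.*

(iv) *Eigenvectors for $\lambda_1,\dots,\lambda_N$ are $e_1=\mathbf 1$ and, for $1\le k<N$,*
$$e_{k+1}=\delta_k-E_\pi[\delta_k\mid\mathscr F_k]=\delta_k-\frac{\pi(k)}{\pi(k)+\cdots+\pi(N)}\,\mathbf 1_{\{k,\dots,N\}},$$
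*where $\mathscr F_k$ is the $\sigma$-algebra generated by $\{1\},\dots,\{k-1\}$.*

(c) *No other matrix in $\mathscr R$ has eigenvalues satisfying* (ii).

The spectral part of the argument has nothing to do with Markov chains, and we state it separately.

LEMMA 1. *Let $u_1,\dots,u_N$ be a basis of a real inner product space, let $V_k=\operatorname{span}(u_1,\dots,u_k)$, $V_0=\{0\}$, and let $e_k$ be the component of $u_k$ orthogonal to $V_{k-1}$. Let $A$ be self-adjoint and triangular in this basis, with diagonal $\lambda_1\ge\cdots\ge\lambda_N$; that is,*
$$(A-\lambda_kI)u_k\in V_{k-1},\qquad k=1,\dots,N. \tag{1}$$

(a) *$Ae_k=\lambda_ke_k$ for every $k$.*

(b) *Let $B\ne A$ be self-adjoint, with $\langle Bu_j,u_j\rangle\ge\langle Au_j,u_j\rangle$ for all $j$. If $k$ is the first index with $Bu_k\ne Au_k$, then*
$$\mu_j(B)\ge\lambda_j\ \text{ for all } j\le k,\ \text{ with strict inequality for some } j\le k. \tag{2}$$

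PROOF. (a) By (1), $A$ leaves $V_{k-1}$ invariant. Being self-adjoint, it also leaves $V_{k-1}^\perp$ invariant. Since $e_k\in V_{k-1}^\perp$ and $u_k-e_k\in V_{k-1}$, the vector $(A-\lambda_kI)e_k$ lies in both spaces, so it is zero.

(b) The self-adjoint operator $D=B-A$ vanishes on $V_{k-1}$, and hence on $u_k-e_k$. Therefore $De_k=Du_k\ne0$ and $\langle De_k,e_k\rangle=\langle Du_k,u_k\rangle\ge0$. By (a), this means that
$$Be_k\ne\lambda_ke_k\qquad\text{and}\qquad\langle Be_k,e_k\rangle\ge\lambda_k\langle e_k,e_k\rangle. \tag{3}$$
On $V_{k-1}$, $B$ coincides with $A$ and has eigenvalues $\lambda_1,\dots,\lambda_{k-1}$. Its largest eigenvalue $\mu$ on the invariant complement $V_{k-1}^\perp$ is the maximum of the Rayleigh quotient there, attained only at eigenvectors for $\mu$. So (3) forces $\mu>\lambda_k$.

The spectrum of $B$ thus contains $\lambda_1,\dots,\lambda_{k-1},\mu$, counted with multiplicity. Hence, for each $j\le k$, at least $j$ eigenvalues of $B$ are $\ge\lambda_j$, and the sum of the $k$ largest exceeds $\lambda_1+\cdots+\lambda_k$. This is (2). □

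PROOF OF THEOREM 1. *The matrix.* Put $t_k=(\pi(k+1)+\cdots+\pi(N))/\pi(k)$ for $k<N$, and $t_N=0$. Since $\pi(k)\le\pi(k+1)$, we have $t_k\ge1+t_{k+1}$. Define $a_1,\dots,a_{N-1}$ by
$$a_1+\cdots+a_{k-1}+t_ka_k=1, \tag{4}$$
so that $a_1=\pi(1)/(1-\pi(1))>0$. Whenever $a_k>0$,
$$1-a_1-\cdots-a_k=(t_k-1)a_k\ge t_{k+1}a_k. \tag{5}$$
For $k<N-1$ the left side is $t_{k+1}a_{k+1}$, so $0<a_1\le\cdots\le a_{N-1}$. For $k=N-1$, (5) says that $r=1-a_1-\cdots-a_{N-1}$ is nonnegative.

Let $M$ have diagonal $(0,\dots,0,r)$ and off-diagonal entries
$$m_{jk}=a_k,\qquad m_{kj}=a_k\,\frac{\pi(j)}{\pi(k)},\qquad j>k.$$
It is nonnegative and reversible, and its rows sum to 1 by (4) and the definition of $r$. Hence $M\in\mathscr R$.

*Its spectrum.* Take
$$u_1=\mathbf 1,\quad\lambda_1=1,\qquad u_{k+1}=\delta_k,\quad\lambda_{k+1}=-a_k\quad(1\le k<N).$$
Then $V_k$ is the space of functions constant on $\{k,\dots,N\}$, and the orthogonal projection onto it is $E_\pi[\,\cdot\mid\mathscr F_k]$. So the vectors $e_k$ of Lemma 1 are those of (iv).

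Now $(M+a_kI)\delta_k$ is the $k$th column of $M$ with its diagonal zero replaced by $a_k$. It is constant from row $k$ downward, so it belongs to $V_k$. Together with $M\mathbf 1=\mathbf 1$, this is (1) for $A=M$. Lemma 1(a) shows that the $\lambda_k$ are the eigenvalues of $M$, with eigenvectors $e_k$. We have proved (i), (iii), (iv) and the inequalities in (ii).

*Comparison.* The remaining assertions are clear for $P=M$, so let $P\in\mathscr R$, $P\ne M$. We have $P\mathbf 1=M\mathbf 1$ and
$$\langle P\delta_j,\delta_j\rangle_\pi=\pi(j)p_{jj}\ge0=\langle M\delta_j,\delta_j\rangle_\pi,\qquad j<N.$$
Thus (2) holds for $B=P$, where $k\ge2$ is the first index with $Pu_k\ne Mu_k$.

If $\mu_j(P)=\lambda_j$ for all $j\le i$, the strict inequality in (2) forces $k>i$, and then (2) gives $\mu_{i+1}(P)\ge\lambda_{i+1}$. This completes (ii), and the case $i=1$ is the bound in (a).

If $\mu_2(P)=\lambda_2$, then likewise $k>2$, so $P$ agrees with $M$ on $\mathbf 1$ and $\delta_1$. It therefore has the same first column, and $Pe_2=Me_2=\lambda_2e_2$. This completes (a).

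Finally, the successive minima in (ii) determine the spectrum, and by (2) no $P\ne M$ has the spectrum of $M$. This proves (c). □

REMARK 1. The supplementary facts in Remarks 2 and 4 of Frigessi, Hwang and Younes (1992) can be read from (4) and (5). Iterating the equality in (5) gives
$$\lambda_{k+1}=-\frac1{t_k}\prod_{l<k}\Bigl(1-\frac1{t_l}\Bigr).$$
The inequality in (5) is an equality exactly when $\pi(k)=\pi(k+1)$. For $k<N-1$ this is therefore the condition for $\lambda_{k+1}=\lambda_{k+2}$, and for $k=N-1$ it is the condition for $m_{NN}=0$.

REMARK 2. In (ii) it is enough to require that $\lambda_1,\dots,\lambda_i$ occur somewhere in the spectrum of $P$, with their multiplicities. Indeed, if $\mu_{i+1}(P)<\lambda_{i+1}$, they would have to be the $i$ largest eigenvalues, contradicting (ii).

REMARK 3. The derivation of (2) did not use the signs of the off-diagonal entries of $P$. Hence $M$ is the unique lexicographic minimizer even among all real matrices that are in detailed balance with $\pi$, have row sums 1 and satisfy $p_{jj}\ge0$ for $j<N$.

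REMARK 4. For an orthonormal basis, the lexicographic inequality in Lemma 1 follows from the theorem of Schur (1923) that the spectrum of a symmetric matrix majorizes its diagonal. For a general basis the comparison of partial sums fails, while the lexicographic comparison survives. For example, if $\pi=(\frac16,\frac13,\frac12)$, then $M$ has eigenvalues $1,-\frac15,-\frac8{15}$. The matrix in $\mathscr R$ with rows $(0,0,1)$, $(0,0,1)$ and $(\frac13,\frac23,0)$ has eigenvalues $1,0,-1$, and hence a smaller trace.
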